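# A Strong–Weak Duality for Gradient Flow in Deep Networks with a Trainable Normalization Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a strongly coupled nonlinear network of any fixed depth $L\ge3$ learns under gradient flow as its width $n$ tends to infinity. The network is a Gaussian-initialized multilayer perceptron with a smooth activation of bounded derivatives, and its scalar readout is preceded by an RMS normalization with a trainable gain. All layers are trained with the squared loss on a finite dataset with a nondegenerate kernel. For the maximal-update scaling $s=1$, and for every $s\in[1,2)$ in Yaida's family of scalings, we prove that the loss tends to zero and that $n^{o(1)}$ neurons carry the learned function. This function is kernel regression with an explicit, label-independent kernel. It is also the prediction of a weakly coupled network, one layer shallower, with metaparameter $s^\vee=(1+s)/3$. Finally, we locate the transition out of the frozen-kernel regime at a coupling of order $1/\log n$. Under a further nondegeneracy condition, we compute the trained function on the strong side of the critical window.

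## 1. Introduction

Wide networks have two standard limits. Under the neural-tangent (NT) scaling they become kernel machines, whose trained predictions have a closed form [1]. Under the mean-field or maximal-update (MU) scaling [2–4] they obey self-consistent equations [4, 5], which are hard to solve for deep nonlinear networks.

Yaida [6] studied a family of scalings that joins these limits, from $s=0$ to $s=1$, and identified its coupling as $L/n^{1-s}$. We keep the depth fixed and write the coupling as $\gamma=n^{s-1}$. His analysis is perturbative in $\gamma$. It leaves the strongly coupled end open, suggests in a footnote that a duality might describe it, and excludes $s>1$.

This note proves such a duality for perceptrons that end as many language models do, with an RMS normalization [7], a trainable gain and a linear readout. The duality map is

$$s\ \longmapsto\ s^\vee=\frac{1+s}{3},\qquad \gamma\ \longmapsto\ \gamma^\vee=\Big(\frac{\gamma}{n}\Big)^{1/3}. \tag{1.1}$$

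It sends the MU scaling to $s^\vee=2/3$, and it sends the excluded interval $1<s<2$ back into the weakly coupled range.

The mechanism is simple. Each last-layer neuron contributes a product of three trained quantities: readout weight, gain and preactivation. The gradient flow of a cubic blows up in finite time, and it does so first for the extreme draws of the initialization. These few neurons fit the labels before the others have moved appreciably. To do so, their preactivations must grow to $n^{s^\vee/2}$. A single preactivation is itself the output of a wide network, and that network remains weakly coupled until its output reaches $n^{1/2}$.¹

In §2 we state the results. In §3 we reduce the early dynamics to one equation per neuron, and in §4 we find when the first neurons run away. In §5 we follow them to the end of training. In §6 we place the outcome among the known limits. Appendix A proves the reduction used in §3.

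> ¹ *Relation to earlier work.* The MU limit is rigorous for a fixed number of discrete steps [4]. Continuous-time limits with convergence guarantees are known for deep linear networks [8], and convergence is known for certain partially trained nonlinear networks [9]. Atanasov, Bordelon and Pehlevan [10] argue that richly trained networks can act as kernel machines, but their kernel is learned from the labels, whereas ours is fixed in advance. Large couplings are studied empirically and in toy models in [11].
>
> Several ingredients of the mechanism are known. Multiplicative parametrizations favor sparse solutions [12], homogeneous networks leave a small initialization along blow-up directions [13], and rare neurons can dominate an infinite-width limit [14]. Outliers in normalization gains have been observed in trained models [15]. Lingle [16] found that trainable gains obstruct learning-rate transfer, although his experiments use Adam and are not covered here. Our appendix uses the cavity, or leave-one-out, method [17, 18], and §5 uses Łojasiewicz's way of bounding path length by loss decrease.

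## 2. Review and Results

Fix a depth $L\ge3$, finitely many inputs $x_\alpha\in\mathbb R^{n_0}$ indexed by $\alpha\in\mathcal D$, a training set $\mathcal A\subset\mathcal D$, and a nonzero label vector $y\in\mathbb R^{\mathcal A}$. The remaining inputs are test points. The hidden layers have width $n$:

$$z^{(1)}_\alpha=\frac{W^{(1)}x_\alpha}{\sqrt{n_0}},\qquad z^{(\ell+1)}_\alpha=\frac{W^{(\ell+1)}\sigma(z^{(\ell)}_\alpha)}{\sqrt n}\quad(1\le\ell\le L-2).$$

Write $z=z^{(L-1)}$ and $h=\sigma(z^{(L-2)})$. The output is

$$f_\alpha=\frac{F_\alpha}{N},\qquad F_\alpha=\frac1{\rho_\alpha}\sum_{i=1}^n a_ig_iz_{i\alpha},\qquad \rho_\alpha=\frac{\|z_\alpha\|}{\sqrt n},\qquad N=n\sqrt\gamma . \tag{2.1}$$

Initially $g_i=1$, and the entries of $a$ and of every $W^{(\ell)}$ are independent standard Gaussians. All parameters $\theta=(W,a,g)$ follow

$$\frac{d\theta}{dt}=-n\gamma\,\nabla\mathcal L,\qquad \mathcal L=\tfrac12\sum_{\alpha\in\mathcal A}(y_\alpha-f_\alpha)^2 . \tag{2.2}$$

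For $\gamma=n^{s-1}$ this is the scaling of [6], without biases and with all order-one hyperparameters equal to one. The gains have the learning rate of a hidden bias, as prescribed in [19]. The neural tangent kernel (NTK) is $\widehat H_{\alpha\beta}=\frac1n\nabla F_\alpha\cdot\nabla F_\beta$.

Let $K^{(1)}_{\alpha\beta}=\Theta^{(1)}_{\alpha\beta}=x_\alpha\cdot x_\beta/n_0$. With $Z\sim\mathcal N(0,K^{(\ell)})$, define

$$K^{(\ell+1)}_{\alpha\beta}=\mathbb E[\sigma(Z_\alpha)\sigma(Z_\beta)],\qquad \Theta^{(\ell+1)}_{\alpha\beta}=K^{(\ell+1)}_{\alpha\beta}+\mathbb E[\sigma'(Z_\alpha)\sigma'(Z_\beta)]\,\Theta^{(\ell)}_{\alpha\beta},$$

and put $K=K^{(L-1)}$ and $\Theta=\Theta^{(L-1)}$. Note that $\Theta\succeq K$.

**Standing assumptions.** The activation is $C^3$ with bounded $\sigma',\sigma'',\sigma'''$, as for tanh, GELU and SWISH. The matrix $K_{\mathcal{AA}}$ is positive definite, and $K_{\alpha\alpha}>0$ for all $\alpha\in\mathcal D$.

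We use the standard fact [1, 20] that at initialization, in probability,

$$\tfrac1n h_\alpha\cdot h_\beta\to K_{\alpha\beta},\qquad \tfrac1n z_\alpha\cdot z_\beta\to K_{\alpha\beta},\qquad \nabla z_{1\alpha}\cdot\nabla z_{1\beta}\to\Theta_{\alpha\beta}. \tag{2.3}$$

Two kernels will compete:

$$H_{\alpha\beta}=\frac{\Theta_{\alpha\beta}+2K_{\alpha\beta}}{\sqrt{K_{\alpha\alpha}K_{\beta\beta}}},\qquad H^\vee_{\alpha\beta}=\frac{\Theta_{\alpha\beta}}{\sqrt{K_{\alpha\alpha}K_{\beta\beta}}}.$$

The first is the limit of the NTK at initialization. For a kernel $Q$, let $\mathsf P_Q[y]=Q_{\mathcal{DA}}Q_{\mathcal{AA}}^{-1}y$ denote kernel regression.

The extreme neurons will obey a finite-dimensional equation. Let $\Lambda=\lim\sqrt{\gamma\log n}\in(0,\infty]$, and set

$$r^0(u)=e^{-H_{\mathcal{AA}}u/\Lambda}y,\qquad \hat r^0_\alpha=r^0_\alpha/\sqrt{K_{\alpha\alpha}},$$

so that $r^0\equiv y$ when $\Lambda=\infty$. For $Y=(a,g,z)\in\mathbb R^2\times\mathbb R^{\mathcal A}$, with dots denoting $d/du$, consider

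$$\dot a=g\zeta,\qquad \dot g=a\zeta,\qquad \dot z=ag\,\Theta\hat r^0(u),\qquad \zeta=\hat r^0(u)\cdot z . \tag{2.4}$$

Let $\mathcal T(Y_0)\in(0,\infty]$ be its blow-up time, and define

$$u_*=\min_{\mathcal Y}\mathcal T,\qquad \mathcal Y=\{(a,0,z):\ a^2+z^\top K_{\mathcal{AA}}^{-1}z\le2\}.$$

We call $\Lambda$ *regular* if $u_*<\infty$ and the minimum is attained only on the boundary of this ellipsoid. We show in §4 that $\Lambda=\infty$ is regular, and that $u_*$ then equals

$$u_\infty=\frac{\pi}{2\sqrt2\,\max_{0\le\varphi\le\pi/2}\operatorname{AGM}(\sqrt\mu\cos\varphi,\sqrt\nu\sin\varphi)}. \tag{2.5}$$

Here AGM is the arithmetic–geometric mean, $\hat y=\hat r^0(0)$, $\mu=\hat y^\top\Theta\hat y$ and $\nu=\hat y^\top K\hat y$.

All limits below are in probability as $n\to\infty$.

**Theorem 1 (duality).** *Suppose that $\gamma\log n\to\infty$ and $\gamma\le n^{1-\epsilon_0}$ for some $\epsilon_0\in(0,1]$. This includes every $s\in[1,2)$. With probability tending to one, the flow exists for all time and converges to a point of zero loss. Moreover:*

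1. *Let $t_*=u_\infty/\sqrt{\gamma\log n}$ and $\delta>0$. Then $f(t)\to0$ uniformly for $t\le(1-\delta)t_*$, and*
$$f(t)\to\mathsf P_{H^\vee}[y]\qquad\text{uniformly for } t\ge(1+\delta)t_* .$$
2. *In every hidden layer, $\sup_t\frac1n\|z^{(\ell)}_\alpha(t)-z^{(\ell)}_\alpha(0)\|^2=O(1/\log n)$.*
3. *There is a set $S$ of $n^{o(1)}$ neurons such that the terms $i\notin S$ in (2.1) contribute $o(1)$ to $f$ at all times. At the end of training,*
$$\max_{i\in S}|a_ig_i|=N^{2/3+o(1)},\qquad \max_{i\in S,\,\alpha}|z_{i\alpha}|=N^{1/3+o(1)}.$$
4. *At the end of training, every eigenvalue of $\widehat H_{\mathcal{AA}}$ equals $(n\gamma^2)^{1/3}n^{o(1)}$.*

To read this as a duality, note that the leading neurons enter the output with coefficient $|a_ig_i|/N=n^{-s^\vee/2+o(1)}$. Now consider the network

$$f^\vee_\alpha=n^{-s^\vee/2}\,z_{1\alpha}/\sqrt{K_{\alpha\alpha}} .$$

Apart from the fixed normalizing factor, this is the perceptron of depth $L-1$ with metaparameter $s^\vee$. Its coupling $\gamma^\vee$ tends to zero and its frozen NTK is $H^\vee$. Its trained prediction is therefore the one in Theorem 1.

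**Theorem 2 (transition).** *Suppose that $\sqrt{\gamma\log n}\to\Lambda\in(0,\infty)$, and let $t_*(\Lambda)=u_*/\Lambda$.*

1. *The function $t_*$ is continuous and nonincreasing, and it tends to zero as $\Lambda\to\infty$. There is a $\Lambda_c\in(0,\infty)$ such that $t_*=\infty$ exactly when $\Lambda\le\Lambda_c$. Every finite positive value of $t_*$ is attained at a regular $\Lambda$.*
2. *Uniformly on compact subsets of $[0,t_*)$, we have $\widehat H\to H$ and $f(t)\to\mathsf P_H[y-e^{-H_{\mathcal{AA}}t}y]$.*
3. *If $\Lambda$ is regular, the flow converges to zero loss with probability tending to one. For every $\delta>0$, uniformly for $t\ge(1+\delta)t_*$,*
$$f(t)\to\mathsf P_H\big[y-e^{-H_{\mathcal{AA}}t_*}y\big]+\mathsf P_{H^\vee}\big[e^{-H_{\mathcal{AA}}t_*}y\big]. \tag{2.6}$$
*The second term is carried by $n^{o(1)}$ neurons, and items 2 and 4 of Theorem 1 hold.*
4. *If $H_{\mathcal{AA}}y=\lambda y$, then $\Lambda_c=\lambda u_\infty$ and every $\Lambda>\Lambda_c$ is regular. The limit (2.6) is then*
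$$\frac{\Lambda_c}{\Lambda}\,\mathsf P_H[y]+\Big(1-\frac{\Lambda_c}{\Lambda}\Big)\mathsf P_{H^\vee}[y].$$

The last formula has the form of a condensate fraction, and we call $S$ the *condensate*. We prove the two theorems together.

## 3. Decoupling the Neurons

Put $B=\sqrt{\log n}$. In both theorems, $cn/B\le N\le n^{(3-\epsilon_0)/2}$, where we take $\epsilon_0=1$ in Theorem 2. The constants $c,C>0$ do not depend on $n$. Estimates hold with probability tending to one, uniformly over neurons and over the times indicated. Unmarked norms are Euclidean.

Use the time $\tau=\sqrt\gamma\,t$, with primes for $d/d\tau$. Then $\theta'=\nabla\mathcal E$, where $\mathcal E=-N\mathcal L$. For the neurons of the last hidden layer, write

$$X_i=(a_i,g_i,(z_{i\alpha})_{\alpha\in\mathcal D}),\quad m_i=|X_i|,\quad M=\max_im_i,\quad p_i=a_ig_i,\quad \phi_\alpha(X_i)=p_iz_{i\alpha}.$$

Let $r=y-f$ on $\mathcal A$ and $r=0$ elsewhere. Set $\hat r_\alpha=r_\alpha/\rho_\alpha$ and $\zeta_i=\hat r\cdot z_i$. If $\mathbf e_\alpha$ is the coordinate vector of $z_{i\alpha}$, then

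$$\nabla_{X_i}\mathcal E=\sum_\alpha\hat r_\alpha\big(\nabla\phi_\alpha(X_i)-\kappa_\alpha z_{i\alpha}\mathbf e_\alpha\big),\qquad \kappa_\alpha=\frac{F_\alpha}{n\rho_\alpha}. \tag{3.1}$$

In particular, $a_i'=g_i\zeta_i$ and $g_i'=a_i\zeta_i$. The $z$-component of (3.1) is $b_{i\alpha}=\hat r_\alpha(p_i-\kappa_\alpha z_{i\alpha})$. Starting from $b^{(L-1)}=b$, it is backpropagated by

$$d^{(\ell)}=W^{(\ell+1)\top}b^{(\ell+1)}/\sqrt n,\qquad b^{(\ell)}=\sigma'(z^{(\ell)})\odot d^{(\ell)}.$$

We only visit parameters within $o(\sqrt n)$ of $\theta(0)$. There $\|W^{(\ell)}\|_{\rm op}\le3\sqrt n$, the maps $\theta\mapsto z^{(\ell)}$ are $C$-Lipschitz, and the first two limits in (2.3) persist.

We also need a stability estimate for backpropagation. Suppose that a vector $v$, backpropagated at $\theta$, produces the vectors $d^{(\ell)}$. For every $\beta\ge\|v\|/\sqrt n$,

$$\big\|\nabla(v^\circ\!\cdot z_\alpha)(\theta^\circ)-\nabla(v\cdot z_\alpha)(\theta)\big\|\le C\Big(\|v^\circ-v\|+\beta\|\theta^\circ-\theta\|+\sum_\ell\big\|d^{(\ell)}\mathbf 1_{|d^{(\ell)}|>\beta}\big\|\Big). \tag{3.2}$$

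This follows by induction down the layers. In the term $d^{(\ell)}\odot\Delta\sigma'$, use the bound on $\sigma''$ where $|d^{(\ell)}_i|\le\beta$ and the bound on $\sigma'$ elsewhere.

To describe the background after some neurons have run away, we introduce a clipped potential. Let $\chi$ be a fixed smooth function, rescaled so that $\chi(x)=x$ for $|x|\le\log n$, $\chi'(x)=0$ for $|x|\ge2\log n$, and $0\le\chi'\le1$. Define $\bar F,\bar f,\bar{\mathcal E}$ by replacing $\phi_\alpha$ with

$$\bar\phi_\alpha=\chi(a)\chi(g)\chi(z_\alpha)$$

and leaving $\rho$ unchanged. Formula (3.1) still holds with bars. For $k\le3$ we have $|\nabla^k\bar\phi_\alpha|\le C\min(m,\log n)^{3-k}$. The *flow switched at $\tau_1$* follows $\nabla\mathcal E$ until $\tau_1$ and $\nabla\bar{\mathcal E}$ afterwards.

**Proposition 3.** *Fix $u_1<\infty$ and let $T=u_1/B$. There is an $\epsilon>0$ such that the following holds with probability tending to one. Take any $\tau_1\in(n^{-1}\mathbb N\cap[0,T])\cup\{\infty\}$, and any $\tau\le T$ for which the switched flow satisfies*

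$$\sup_{[0,\tau]}M\le n^\epsilon,\qquad \int_0^{\min(\tau,\tau_1)}M\le\epsilon\log n . \tag{3.3}$$

*Then, with backward quantities taken from the potential in use:*

**(a)** *$\|\theta'\|\le C\sqrt n$, $\|d^{(\ell)}\|_\infty\le CB$, $|r|\le C$ and $\kappa=o(1)$.*

**(b)** *For each $j$ there is a $C$-Lipschitz matrix function $\Gamma_j(\tau,q)=\Theta+o(1)$ such that*
$$\Big|z_j(\tau)-z_j(0)-\int_0^\tau\Gamma_j(\tau,q)\,b_j(q)\,dq\Big|\le C .$$

**(c)** *There is a matrix $\widehat\Theta(\tau)=\Theta+o(1)$ such that, for all $\theta^\circ,\theta^{\circ\circ}$ within distance $D=o(\sqrt n)$ of $\theta(\tau)$,*
$$\nabla z_{i\alpha}(\theta^\circ)\cdot\nabla z_{j\beta}(\theta^{\circ\circ})=\delta_{ij}\widehat\Theta_{\alpha\beta}+O\big(n^{-1/3}+BD/\sqrt n\big).$$

**(d)** *If $\tau\le\tau_1$, then $\widehat H=H+o(1)$.*

The proof is in Appendix A.

## 4. Timing the Runaway

### 4.1 One neuron

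Call a continuous path $Y=(a,g,z)$ an *$\eta$-solution* of (2.4) if $\dot a=g\zeta$ and $\dot g=a\zeta$ for a continuous function $\zeta$, and

$$|\zeta-\hat r^0\cdot z|\le\eta|z|,\qquad \Big|z(u)-z(0)-\int_0^uag\,\Theta\hat r^0\Big|\le\eta\Big(1+\int_0^u|ag|\Big).$$

**Lemma 4.** *Let $Y_0=(A,0,Z)$, and consider $\eta$-solutions that start within $\eta$ of $Y_0$.*

*(i) As $\eta\to0$, they approach the exact solution uniformly on compact subsets of $[0,\mathcal T(Y_0))$, wherever they are defined.*

*(ii) Suppose that $\mathcal T=\mathcal T(Y_0)<\infty$, and let $\delta>0$. There are $\eta,c>0$ and $u_0<\mathcal T$ such that no such solution extends beyond $\mathcal T+\delta$, and for $u\ge u_0$,*

$$ag\zeta\ge c\Big(|Y|+\int_0^u|ag|\Big)^3 . \tag{4.1}$$

*Proof.* Part (i) is Gronwall's inequality.

For (ii), start with the exact solution. It has the form $a=A\cosh\varphi$, $g=A\sinh\varphi$, with $\dot\varphi=\zeta$. Blow-up forces $A\ne0$ and forces $\varphi$ to be unbounded. With $\mu(u)=\hat r^0(u)^\top\Theta\hat r^0(u)>0$,

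$$\ddot\varphi=\mu(u)\,ag+O\Big(1+\int_0^u|ag|\Big),\qquad ag=\tfrac12A^2\sinh2\varphi .$$

At times near $\mathcal T$ when $|\varphi|$ equals its running maximum, the error term is $o(|ag|)$. At such a time $\ddot\varphi$ has the sign of $\varphi$, so $|\varphi|$ increases from then on. Using the sign symmetries of (2.4), we may assume that $a,g>0$ near $\mathcal T$.

Let $I=\int_0^uag$. Then $I\to\infty$, since otherwise $z$ and $\varphi$ would stay bounded. Write $\mu=\mu(\mathcal T)$. We have

$$z=I\big(\Theta\hat r^0(\mathcal T)+o(1)\big),\qquad \zeta=I(\mu+o(1)),\qquad a,g=I(\sqrt\mu+o(1)), \tag{4.2}$$

where the last relation follows from $a\dot a=g\dot g=\zeta\dot I$.

We may assume that $\delta$ is small. Choose $u_0\in(\mathcal T-\delta,\mathcal T)$ at which $I>\delta^{-2}$, $\int_0^{u_0}|ag|<2I$, and the errors in (4.2) are below $\delta$. By (i), the same holds for an $\eta$-solution when $\eta$ is small.

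On $[u_0,\mathcal T+\delta]$, as long as $ag>0$, the definition of an $\eta$-solution preserves the first two relations in (4.2) with errors $O(\delta)$. Hence $\zeta>0$, so $a$ and $g$ increase, and the third relation persists as well. This proves (4.1). Finally, $\dot I\ge\mu I^2/2$ forces blow-up within time $2\delta^2/\mu<\delta$ of $u_0$. ∎

The lemma shows that $\mathcal T$ is continuous on $\{g=0\}$, with values in $(0,\infty]$.

For $\Lambda=\infty$, both $a^2-g^2$ and $\zeta^2-\mu g^2$ are conserved. Gauss's integral for the AGM gives

$$\mathcal T=\int_0^\infty\frac{dg}{\sqrt{(g^2+A^2)(\mu g^2+\zeta(0)^2)}}=\frac{\pi}{2\operatorname{AGM}(\sqrt\mu|A|,|\zeta(0)|)} .$$

On $\mathcal Y$, the pair $(A,\zeta(0))$ fills the ellipse $A^2+\zeta(0)^2/\nu\le2$. This gives (2.5). Regularity follows because $\mathcal T$ is homogeneous of degree $-1$.

For finite $\Lambda$, rescale $Y\mapsto\Lambda Y$ and $t=u/\Lambda$. Then $t_*(\Lambda)$ is the first blow-up time of a fixed equation over the growing ellipsoid $\Lambda\mathcal Y$. It is therefore continuous and nonincreasing, and the smallest $\Lambda$ attaining a given finite value is regular.

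For small $\Lambda$ we have $t_*=\infty$, because $e^{-H_{\mathcal{AA}}t}y$ is integrable. For large $\Lambda$, exact solutions are $\eta$-solutions of the $\Lambda=\infty$ equation on bounded intervals, so $u_*$ stays bounded and $t_*\to0$. This proves item 1 of Theorem 2.

If $H_{\mathcal{AA}}y=\lambda y$, the new time $\Lambda(1-e^{-\lambda t})/\lambda$ turns (2.4) into the $\Lambda=\infty$ equation. Blow-up thus occurs exactly when $\Lambda>\lambda u_\infty$. It then occurs first on the boundary, with $e^{-\lambda t_*}=1-\lambda u_\infty/\Lambda$. So item 4 will follow from item 3.

### 4.2 All neurons

Consider the true flow, for as long as (3.3) holds, and put $u=B\tau$. Since $df/dt=\widehat Hr$, Proposition 3(d) gives

$$r=r^0(u)+o(1),\qquad f=\mathsf P_H[y-r^0(u)]+o(1). \tag{4.3}$$

In Proposition 3(b), the term containing $\kappa$ is $o(\sup|z_j|)$. Consequently $|z_j|\le C(B+\int|p_j|)$, test coordinates included. It also follows that the training coordinates of every $X_j/B$ form an $o(1)$-solution.

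Given $h(0)$, the vectors $(a_j,z_j)$ are independent Gaussians with covariance $1\oplus K+o(1)$. Gaussian tail estimates give three facts about the rescaled initial points:

- all of them lie within $o(1)$ of $\mathcal Y$;
- every fixed neighborhood of a point of $\mathcal Y$ contains one of them;
- for fixed $\eta>0$, all but $n^{2\eta}$ of them lie within $o(1)$ of $(1-\eta)\mathcal Y$.

If $u_1<u_*$, Lemma 4(i) and compactness give $M\le CB$. Hence (3.3) and (4.3) hold on all of $[0,T]$. This proves item 2 of Theorem 2 and the first half of item 1 of Theorem 1.

From now on, assume that $\Lambda$ is regular, and take $u_1=2u_*$. Cover $\mathcal Y$ by finitely many neighborhoods from Lemma 4. Any neuron whose size has exceeded $CB$ then satisfies (4.1), and so

$$|g_j|\asymp m_j,\qquad p_j\zeta_j\asymp m_j^3,\qquad |g_j|'\asymp m_j^2 .$$

Let $G=\max_j|g_j|$. We obtain $M\le C(B+G)$, and $G'\ge cG^2$ almost everywhere once $G>CB$. Therefore

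$$\int_0^\tau M\le C+C\log(1+G/B).$$

Choose $\epsilon_1\le\epsilon_0/20$ so small that (3.3) cannot fail before $G$ reaches $n^{2\epsilon_1}$.

Some neuron starts arbitrarily close to a minimizer of $\mathcal T$. By Lemma 4(ii), $G$ therefore reaches $n^{\epsilon_1}$ at $u=u_*+o(1)$. Let $\tau_1$ be the next point of the grid $n^{-1}\mathbb N$, and define

$$S=\Big\{j:\ \sup_{[0,\tau_1]}m_j>\tfrac12\log n\Big\}.$$

By regularity, $\min_{(1-\eta)\mathcal Y}\mathcal T>u_*$ for every $\eta>0$. Neurons that start near $(1-\eta)\mathcal Y$ thus remain $O(B)$ until $\tau_1$ and do not belong to $S$. In summary,

$$B\tau_1\to u_*,\qquad |S|=n^{o(1)},\qquad \sup_{[0,\tau_1]}M\le Cn^{\epsilon_1},\qquad \sum_{i\in S}(p_i\zeta_i)(\tau_1)\ge cn^{3\epsilon_1}. \tag{4.4}$$

## 5. Following the Condensate

The rest of the argument is deterministic. Define the drive exerted by the condensate, and its accumulated length:

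$$U=\sum_\alpha\hat r_\alpha\sum_{i\in S}\nabla_\theta\,\phi_\alpha(X_i),\qquad R(\tau)=n^{\epsilon_1}+\int_{\tau_1}^\tau\|U\| .$$

The components of $U$ along $a$, $g$ and $W^{(L-1)}$ give a lower bound, because $K_{\mathcal{AA}}\succ0$. The Lipschitz bound on $z$ gives a matching upper bound. Thus

$$\|U\|^2\asymp\sum_{i\in S}\big[(a_i^2+g_i^2)\zeta_i^2+p_i^2|r|^2\big]. \tag{5.1}$$

Put $\varsigma=n^{-\epsilon_1/5}$. Fix any $\delta\in(0,\epsilon_1/100]$, and let $\delta_1=\delta/C_0$ for a large constant $C_0$ chosen in §5.4. Let $\tau_2$ be the first time at which $R=N^{1/3}n^{-\delta_1}$.

Let $\bar\theta$ be the flow switched at $\tau_1$, held constant after $\tau_2$, and let $\bar X$ be its neurons. Subtracting Proposition 3(b) at two times gives, for $\tau\le\tau_1+n^{-\epsilon_1/2}$,

$$|\bar X_j(\tau)-X_j(\tau_1)|\le C+Cn^{-\epsilon_1/2}\log n\,\sup_{[0,\tau_1]}m_j . \tag{5.2}$$

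Here we used $\int_0^{\tau_1}|b_j|\le C\log n\,\sup m_j$, and $|b_j|\le C(\log^2n+|\bar X_j|)$ after the switch. In particular, (3.3) persists for $\bar\theta$, and $|\bar X_j|\le\frac23\log n$ for $j\notin S$.

We will prove by continuity that the following bounds hold for all $\tau\ge\tau_1$:

$$R\le N^{1/3}n^\delta,\qquad \int_{\tau_1}^\tau R|r|\le n^\delta, \tag{5.3}$$

$$\min(\tau,\tau_2)-\tau_1\le n^{-\epsilon_1/2},\qquad \|\theta-\bar\theta\|\le2R,\qquad \|(X-\bar X)_{S^c}\|_4\le\varsigma R . \tag{5.4}$$

Assume that they hold up to a given time. Then $R\le n^{1/2-\epsilon_1}$, and both $\theta$ and $\bar\theta$ lie within $Cn^{(1-\epsilon_1)/2}$ of $\theta(\tau_1)$. Also $m_i\le CR$ on $S$. We now improve each of the five bounds.

### 5.1 The remaining drive is small

Let $E=\theta'-\bar\theta'-U$. We claim that

$$\|E\|\le C\varsigma^2R^2|r| . \tag{5.5}$$

First let $\tau<\tau_2$. Outside $S$, the functions $\phi$ and $\bar\phi$ differ only when $m_i>\log n$, and in that case $m_i\le3|X_i-\bar X_i|$. Hence $|F(\theta)-\bar F(\theta)|\le n^{o(1)}R^3$. Since $\bar f$ and $\rho$ are $n^{-1/2+o(1)}$-Lipschitz,

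$$|f-f(\tau_1)|+|\hat r-\hat r(\tau_1)|\le n^{-2\delta_1}. \tag{5.6}$$

In particular $|r|\asymp1$, because $r^0(u_*)\ne0$. Then (5.3) gives $\tau-\tau_1\le Cn^{\delta-\epsilon_1}$, which improves the first bound in (5.4).

By (3.2) and Proposition 3(a),

$$\|\nabla\bar{\mathcal E}(\theta)-\nabla\bar{\mathcal E}(\bar\theta)\|\le n^{o(1)}R.$$

By (3.1), the rest of $E$, namely $\nabla\mathcal E(\theta)-\nabla\bar{\mathcal E}(\theta)-U$, has three sources:

- The terms $\nabla\bar\phi$ on $S$ contribute $n^{o(1)}$.
- The terms $\nabla\phi-\nabla\bar\phi$ outside $S$ contribute at most $C\|(X-\bar X)_{S^c}\|_4^2\le C\varsigma^2R^2$.
- The differences in $\hat r$ and $\kappa$ contribute at most $n^{o(1)}R^3/\sqrt n$.

Since $n^{\epsilon_1}\le R\le n^{1/2-\epsilon_1}$, this proves (5.5) before $\tau_2$.

For $\tau>\tau_2$ we have $\bar\theta'=0$. The loss is bounded, so $|\kappa_\alpha|\le CN/n$ on $\mathcal A$. Therefore

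$$\|E\|\le C|r|\big(\|m_{S^c}\|_4^2+N/\sqrt n\big).$$

Because $R\ge N^{1/3}n^{-\delta_1}$, we have $\|m_{S^c}\|_4\le n^{1/4}\log n+C\varsigma R\le C\varsigma R$ and $N/\sqrt n\le\varsigma^2R^2$. This proves (5.5) after $\tau_2$.

### 5.2 The lower layers respond linearly

By (5.3) and (5.5), $\int\|E\|\le C\varsigma^2n^\delta R=o(\varsigma R)$. This improves the second bound in (5.4).

Write $z-\bar z=J\int(U+E)$, where $J$ is the Jacobian of $z$ averaged over the segment from $\bar\theta$ to $\theta$. The weight components of $U$ are $\sum_{i\in S,\beta}\hat r_\beta p_i\nabla z_{i\beta}$. By (5.1),

$$\sum_{i\in S}\int_{\tau_1}^\tau|p_i||r|\le n^{o(1)}R.$$

Proposition 3(c), applied at $\tau_1$ with $\widehat\Theta=\widehat\Theta(\tau_1)$, now gives

$$\Big(J\!\int U\Big)_j=\mathbf 1_{j\in S}\,\widehat\Theta\int_{\tau_1}^\tau p_j\hat r+O\big(n^{-\epsilon_1/2+o(1)}R\big).$$

This vector has Euclidean norm at most $CR$. By interpolation, its $\ell^4$ norm outside $S$ is at most $n^{-\epsilon_1/4+o(1)}R=o(\varsigma R)$. Also, $U$ has no $a$- or $g$-components outside $S$. This improves the last bound in (5.4).

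On $S$, combining the same formula with (5.2) gives

$$|z_i-\hat z_i|\le\varsigma R,\qquad \hat z_i:=z_i(\tau_1)+\widehat\Theta\int_{\tau_1}^\tau p_i\hat r . \tag{5.7}$$

### 5.3 The condensate grows

Let $\tau\le\tau_2$. Define $\hat\zeta_i=\hat r(\tau_1)\cdot\hat z_i$ and $\Psi=\sum_{i\in S}p_i\hat\zeta_i$. By (5.6) and (5.7),

$$|\zeta_i-\hat\zeta_i|\le Cn^{-2\delta_1}R,\qquad \hat\zeta_i'=(\mu(u_*)+o(1))\,p_i.$$

Since $p_i'=(a_i^2+g_i^2)\zeta_i$, relation (5.1) yields

$$\Psi'\ge c\|U\|^2-n^{-2\delta_1+o(1)}R^2\|U\| .$$

The identity $(p_i\zeta_i)^2=|a_i\zeta_i|\,|g_i\zeta_i|\,|p_i|$, together with (5.1), yields

$$\Psi\le n^{o(1)}\big(\|U\|^{3/2}+n^{-2\delta_1}R^3\big).$$

As long as $\Psi\ge n^{-\delta_1}R^3$, both error terms are negligible. We then have $\|U\|\ge n^{-o(1)}\Psi^{2/3}$ and $(\Psi^{1/3})'\ge n^{-o(1)}R'$. At $\tau_1$, (4.4) gives $\Psi\ge cR^3$. By continuity, up to $\tau_2$,

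$$\Psi\ge n^{-o(1)}R^3,\qquad R'\ge n^{-o(1)}R^2 . \tag{5.8}$$

Hence $\int R\le n^{o(1)}$. This improves (5.3) on this interval and shows that $\tau_2$ is reached.

### 5.4 The condensate fits the labels

Split $f=f^S+f^{S^c}$ according to the sum in (2.1). For $\tau\ge\tau_2$, Cauchy–Schwarz and (5.4) give

$$\sum_{i\notin S}|\phi_\alpha(X_i)-\phi_\alpha(\bar X_i)|\le C\varsigma^2R^3\le C\varsigma^2n^{3\delta}N.$$

Since $\bar X$ is now constant and $\rho$ varies by $O(n^{-\epsilon_1/2})$,

$$|f^{S^c}(\tau)-f^{S^c}(\tau_2)|\le\varsigma . \tag{5.9}$$

On $\mathcal A$, put $y^*=y-f^{S^c}(\tau_2)$, and let $\Delta=|y^*|-|r|$. This quantity is nondecreasing and bounded. At $\tau_2$ we have $y^*=r+f^S$, so (5.8) gives

$$\Delta(\tau_2)\ge\frac{r\cdot f^S}{|r|}=\frac{1}{N|r|}\sum_{i\in S}p_i\zeta_i\ge n^{-4\delta_1}.$$

By (5.9), $|f^S|\ge\Delta/2$ at all later times. Moreover $\|z_S\|\le n^{\epsilon_1+o(1)}+CR\le CR$, so $|f^S|\le C\|p_S\|R/N$. Therefore

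$$\|p_S\|\ge\frac{cN\Delta}{R},\qquad R'=\|U\|\ge\frac{cN\Delta}{R}\,|r| . \tag{5.10}$$

Comparing this with (5.3) and (5.5) shows that $\|E\|=o(\|U\|)$. The energy identity for gradient flow now gives

$$\Delta'=-|r|'=\frac{\|\theta'\|^2}{N|r|}\ge c\,\Delta\,\frac{R'}{R}. \tag{5.11}$$

Since $\Delta$ can grow only by a factor $Cn^{4\delta_1}$, integration gives $R\le N^{1/3}n^{C\delta_1}$. Next, (5.10) gives

$$\int_{\tau_2}^\tau R|r|\le\frac{CR^3}{N\Delta(\tau_2)}\le n^{C\delta_1}.$$

The constants in these exponents do not depend on $\delta$ or $\delta_1$, so a large $C_0$ improves (5.3). This closes the continuity argument.

The path has finite length, so $\theta$ converges. By (5.10) and (5.11), $-|r|'\ge N^{1/3}n^{-C\delta}|r|$. The residual therefore tends to zero, and it is already $o(1)$ at time $\tau_1+o(1/B)$.

### 5.5 Reading off the prediction

By (4.3), (5.6) and (5.9), after $\tau_1$ we have

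$$f^{S^c}=\mathsf P_H[y-r^0(u_*)]+o(1).$$

Substitute (5.7) into $f^S$. The error in (5.7) contributes at most $n^{o(1)}\varsigma R^3/N=o(1)$. The terms $z_i(\tau_1)$ contribute at most $n^{\epsilon_1+o(1)}R^2/N=o(1)$. Thus, for every $\alpha\in\mathcal D$,

$$\rho_\alpha f^S_\alpha=(\widehat\Theta\xi)_\alpha+o(1),\qquad \xi=\frac1N\sum_{i\in S}p_i(\tau)\int_{\tau_1}^\tau p_i\hat r .$$

The vector $\xi$ is supported on $\mathcal A$. Once the residual is $o(1)$, we have $f^S_{\mathcal A}=r^0(u_*)+o(1)$, and this determines $\xi$. Hence

$$f^S=\mathsf P_{H^\vee}[r^0(u_*)]+o(1).$$

This proves (2.6), and for $\Lambda=\infty$ it completes item 1 of Theorem 1.

The total displacement is at most $CT\sqrt n+2R\le C\sqrt n/B$, which gives item 2. At the end of training we have $|f^S|\asymp1$, while $m_i\le CN^{1/3}n^\delta$ on $S$. Since $\delta$ is arbitrary, and $f^S=o(1)$ before $\tau_2$, item 3 follows.

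After $\tau_2$, the estimates (5.1), (5.5) and (5.10) remain valid when the coefficient vector $r$ in the gradient is replaced by any unit vector $e\in\mathbb R^{\mathcal A}$. They give

$$\Big\|\sum_\alpha e_\alpha\nabla F_\alpha\Big\|=N^{2/3}n^{O(\delta)}.$$

Since $N^{4/3}/n=(n\gamma^2)^{1/3}$, item 4 follows. This completes the proofs of both theorems. ∎

## 6. Redrawing the Web

For this architecture at fixed depth, increasing the coupling leads through the following regimes.

- **Weak coupling: $0\le s<1$.** The usual lazy-training argument [21] applies. Within a small multiple of $\sqrt n$ from initialization, a fixed fraction of the neurons have $g_i\ge\frac12$ and $|\zeta_i|\ge c|r|$. Hence $\|\theta'\|\ge c\sqrt n|r|$, and the energy identity bounds the path length by $O(N/\sqrt n)$. Preactivations move by $O(\gamma)$ in mean square.

- **The critical window: $\gamma\asymp1/\log n$.** For $\Lambda\le\Lambda_c$, the frozen kernel describes every bounded time interval. For regular $\Lambda>\Lambda_c$, it describes training only until $t_*$, when the condensate fits the remaining residual. This transition occurs while $\gamma\to0$.

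- **Strong coupling: $1\le s<2$.** The condensate does all the learning, and the trained function is that of the dual network (1.1). The NTK diverges, yet the prediction is linear in the labels and independent of $s$.

Thus, for this network under gradient flow, no $s\in[0,2)$ changes the hidden preactivations by order one in mean square. That includes the MU scaling. The gain is essential to the jump: if it is frozen at $s=1$, the NTK is bounded in a ball of radius $c\sqrt n$, so the loss cannot drop in vanishing time.

These results are consistent with the feature-learning limit of [4], which fixes the step size and the number of steps before sending $n\to\infty$. Here the step size is sent to zero first. Item 4 of Theorem 1 shows why the order matters. At $s=1$, the minimum that we find is linearly stable under gradient descent only for steps in $t$ of size at most $n^{-1/3+o(1)}$.

We have not treated discrete optimizers, nonregular $\Lambda>\Lambda_c$, or unbounded times in the subcritical part of the critical window. We have also not treated $s\ge2$. The map (1.1) suggests that mean-square feature learning returns at $s=2$, whose dual is the MU scaling itself, but this remains a conjecture.

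## Appendix A. Removing One Neuron at a Time

We prove Proposition 3. The idea is that a neuron feels the rest of the network through normalized traces, and a small fraction of large neurons cannot change such traces.

We choose constants in the order $\eta,c_0,C_1,C_2,\epsilon$. In this appendix, $C$ does not depend on $C_2$ or $\epsilon$. The constant $C'$ may depend on $C_2$, but not on $\epsilon$. We take $\epsilon$ so small that every exponent $C'\epsilon$ below is less than $\min(c_0,1)/20$.

### A.1 The bounds to be propagated

Let $S_0=\{i:m_i(0)>\eta B\}$ for a small $\eta>0$. Gaussian tails give $|S_0|\le n^{1-c_0}$ for some $c_0>0$. Assuming (3.3), we propagate

$$\|\theta-\theta(0)\|\le\sqrt{n/B},\qquad \|m\|_4^2\le C_1\sqrt n,\qquad \max_{i\notin S_0}m_i\le B, \tag{A.1}$$

$$\|z^{(\ell)}\|_\infty,\ \|d^{(\ell)}\|_\infty\le C_2B\qquad(\ell\le L-2). \tag{A.2}$$

We impose (A.2) on the backward vectors of both potentials at all times, and the argument below applies to both. Every monitored quantity is then continuous across the switch.

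These bounds hold initially with room to spare. The forward coordinates are conditionally Gaussian with bounded variance. So are the coordinates obtained by backpropagating $a$, and $\kappa(0)=O(B/\sqrt n)$. The required Gaussian estimates fail with probability $O(n^{-2})$, and deleting a neuron changes $\rho(0)$ by $O(B/\sqrt n)$. The initial bounds therefore also hold simultaneously for all networks with one neuron deleted.

Under (A.1), $|f-\bar f|\le Cn^{3\epsilon}|S_0|/N=o(1)$. Each flow decreases its own loss, so both residuals stay below $2|y|$. By (3.1), with constants independent of $C_1$,

$$\|\theta'\|\le C\|m\|_4^2,\qquad \|m\|_4^2\le C\sqrt n+CB\|\theta-\theta(0)\|+n^{2\epsilon}|S_0|^{1/2}.$$

Since $BT=u_1$, Gronwall's inequality improves the first two bounds in (A.1) when $C_1$ is large. It also gives $\|\theta'\|\le C\sqrt n$. The gradients of $F$ and $\bar F$ are $O(\sqrt n)$, so both change by $O(nT)$, and $\kappa=o(1)$.

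It remains to improve the coordinatewise bounds.

### A.2 Linear response to one neuron

Fix a switching time and a neuron $j$ in a hidden layer $\ell$. Let $w^{\rm in}$ be its incoming row, if $\ell>1$, and $w^{\rm out}$ its outgoing column, if $\ell<L-1$. Divide both by $\sqrt n$. Their initial values form a vector $w\sim\mathcal N(0,I/n)$.

This neuron acts on the remaining parameters $\vartheta$ through two sources. The forward source $w^{\rm out}\sigma(z^{(\ell)}_{j\alpha})$ is added to $z_\alpha^{(\ell+1)}$. The backward source $w^{\rm in}b^{(\ell)}_{j\alpha}$ is added to $d_\alpha^{(\ell-1)}$. Collect them in $\pi$ and write $\vartheta'=V(\vartheta,\pi)$.

If $\ell=L-1$, the neuron also contributes to $F$ and $\rho$. This changes the backward vectors and $V$ by at most $n^{C'\epsilon-1/2}$, and we include it in the errors below.

The row and column move by at most $n^{C'\epsilon-1/2}$. Thus $\pi=\pi_0+O(n^{C'\epsilon-1/2})$, where $\pi_0$ uses their initial values and the true scalar amplitudes. These amplitudes are at most $n^{C'\epsilon}$.

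The *cavity flow* $\tilde\vartheta'=V(\tilde\vartheta,0)$ trains the network with neuron $j$ deleted. Stop it when it first violates one of the following:

- twice the bounds in (3.3), or twice the bounds above on $\|m\|_4^2$ and $\|d^{(\ell)}\|_\infty$;
- $|r|\le3|y|$, $\rho_\alpha^2\ge K_{\alpha\alpha}/2$, and $\|W^{(\ell)}\|_{\rm op}\le4\sqrt n$;
- at most $n^{1-c_0}$ of the sizes $m_i$ exceed $2B$.

The stopped cavity flow is independent of $w$. We evaluate derivatives along it.

Let $Z$ be $a$, $g$, any forward or backward vector, or $V$. Forward vectors have derivatives of bounded operator norm. In general, the chain rule expresses $\partial Z$ as a finite sum of terms $A_1DA_2$, with $A_1,A_2$ of bounded operator norm. The middle factor $D$ has size $O(n)$ and is of one of three kinds:

- a diagonal matrix with entries $O(1+|d^{(\ell)}_i|)$;
- a block-diagonal matrix with blocks $O(1+m_i)$;
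- a matrix of bounded rank and norm $O(B)$, arising from the derivatives of $\hat r$ and $\kappa$.

Consequently, with $\|\cdot\|_{\rm F}$ the Frobenius norm,

$$\|\partial Z\|_{\rm op}\le C'(B+M),\qquad \|\partial Z\|_{\rm F}\le C\sqrt n . \tag{A.3}$$

For $V$ after the switch, $M$ may be replaced by $\log n$.

Let $\Phi(\tau,q)$ be the propagator of $\partial_\vartheta V$. Let $\Phi^\flat$ be the propagator obtained by deleting the blocks with $m_i>2B$. The deleted part has Frobenius norm at most $Cn^{\epsilon+(1-c_0)/2}$. Gronwall's inequality and Duhamel's formula give

$$\|\Phi\|_{\rm op}\le n^{C'\epsilon},\qquad \|\Phi^\flat\|_{\rm op}\le C',\qquad \|\Phi-\Phi^\flat\|_{\rm F}\le n^{(1-c_0)/2+C'\epsilon}. \tag{A.4}$$

Define the linear response and its effect on $Z$ by

$$\psi(\tau)=\int_0^\tau\Phi(\tau,q)\,\partial_\pi V(q)\,\pi_0(q)\,dq,\qquad Z^{\rm lin}=\partial_\vartheta Z\,\psi+\partial_\pi Z\,\pi_0 .$$

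For a matrix $A$ of size $O(n)$ that is independent of $w$, Gaussian tails and the Hanson–Wright inequality [22] give

$$\|Aw\|_\infty\le\frac{CB}{\sqrt n}\|A\|_{\rm op},\qquad \Big|w^\top Aw-\frac{\operatorname{tr}A}{n}\Big|\le\frac{CB}{\sqrt n}\|A\|_{\rm op}. \tag{A.5}$$

The failure probability is smaller than any prescribed power of $1/n$ when $C$ is large.

We apply (A.5) to cavity vectors, to cavity backpropagation matrices, and to the blocks of $\partial_\pi Z$ and $\partial_\vartheta Z\,\Phi\,\partial_\pi V$ for $Z\ne V$. On either side of the switch, these are Lipschitz in their time arguments with polynomial constants. A polynomial grid and a union bound therefore make (A.5) valid for all times, neurons and switching times.

The amplitudes in $\pi_0$ depend on $w$, but they are scalars and can be bounded after applying (A.5). Thus, for $Z\neq V$,

$$\|\psi\|+\|Z^{\rm lin}\|\le n^{C'\epsilon},\qquad \|Z^{\rm lin}\|_\infty\le n^{C'\epsilon-1/2}.$$

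Now Taylor-expand the forward and backward passes at $(\tilde\vartheta+\psi,\pi_0)$, one operation at a time.

- A coordinatewise operation with input change $\Delta$ adds a remainder of norm at most $n^{C'\epsilon}\|\Delta\|_\infty\|\Delta\|$.
- A matrix–vector or outer product adds the product of two changes, divided by $\sqrt n$.
- The scalars $\hat r$ and $\kappa$ change by at most $n^{C'\epsilon-1/2}$, with remainder at most $n^{C'\epsilon-1}$. They multiply vectors of norm $O(\sqrt n)$.

By induction, every remainder, including that of $V$, has norm at most $n^{C'\epsilon-1/2}$.

Let $e=\vartheta-\tilde\vartheta-\psi$. While $\|e\|\le n^{-1/4}$, all coordinates on the relevant segment are within $o(1)$ of their cavity values, so (A.3) still applies. Hence

$$\|e'\|\le C'(B+M)\|e\|+n^{C'\epsilon-1/2},$$

again with $\log n$ in place of $M$ after the switch. Gronwall's inequality gives $\|e\|\le n^{C'\epsilon-1/2}$. Therefore, for $Z\ne V$,

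$$\|Z-\tilde Z-Z^{\rm lin}\|+\|Z-\tilde Z\|_\infty\le n^{-1/3},\qquad \|Z-\tilde Z\|+\|\vartheta-\tilde\vartheta\|\le n^{C'\epsilon}. \tag{A.6}$$

In particular, the cavity flow cannot stop while the full flow satisfies (3.3), (A.1) and (A.2).

### A.3 Closing the bounds

Suppose first that $\ell\le L-2$. By (A.3) and (A.4), every $n\times n$ block of $\partial_\vartheta Z\,\Phi\,\partial_\pi V$ has trace at most $C'n$ in absolute value. The amplitudes are $O(C_2B)$ and $T=u_1/B$. So (A.5) bounds the inner product of $\partial_\vartheta Z\,\psi$ with either part of $w$ by $C'$.

Apply this to

$$z_j^{(\ell)}=w^{\rm in}\cdot\sigma(z^{(\ell-1)}),\qquad d_j^{(\ell)}=w^{\rm out}\cdot b^{(\ell+1)}.$$

The cavity terms are at most $CB$ by (A.5). The motion of the row and column contributes at most $C'$. Only $d_j^{(\ell)}$ has an instantaneous term $\partial_\pi Z\,\pi_0$, and (A.3) and (A.5) bound it by $C(1+|z_j^{(\ell)}|)$. For $\ell=1$, the preactivation simply moves by at most $C\int|b_j^{(1)}|\le C'$. Altogether,

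$$|z_j^{(\ell)}|+|d_j^{(\ell)}|\le CB+C'.$$

Since $C$ does not depend on $C_2$, a large $C_2$ improves (A.2).

Now let $\ell=L-1$. Here $z_{j\alpha}=w^{\rm in}\cdot h_\alpha$ and $(w^{\rm in})'=\frac1n\sum_\beta b_{j\beta}h_\beta$. The derivative of $V$ in the backward source of sample $\beta$ is $(\partial\tilde h_\beta)^\top$. Equations (A.4)–(A.6) give

$$z_j(\tau)=w\cdot\tilde h(\tau)+\int_0^\tau\Gamma_j(\tau,q)\,b_j(q)\,dq+o(1),$$

where

$$\Gamma_j(\tau,q)_{\alpha\beta}=\frac1n\,\tilde h_\alpha(\tau)\cdot\tilde h_\beta(q)+\frac1n\operatorname{tr}\big[\partial\tilde h_\alpha(\tau)\,\Phi^\flat(\tau,q)\,\partial\tilde h_\beta(q)^\top\big].$$

By (A.5), $|w\cdot(\tilde h(\tau)-\tilde h(0))|\le CBT\le C$, and $w\cdot\tilde h(0)=z_j(0)$.

The time derivatives of $\partial\tilde h$ and $\Phi^\flat$ have Frobenius norm at most $C'\sqrt n$. Hence $\Gamma_j$ is $C'$-Lipschitz. Its initial value is the same for all $j$. By (A.5) and (2.3), this value is $\nabla z_{1\alpha}\cdot\nabla z_{1\beta}+o(1)=\Theta_{\alpha\beta}+o(1)$. This proves (b).

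It follows that

$$m_j(\tau)\le m_j(0)+C'+C\int_0^\tau(1+m_j^2),$$

where the last constant depends only on $K$, $\Theta$ and $y$. For $\eta$ small, a neuron starting below $\eta B$ therefore stays below $2\eta B$. This improves the last bound in (A.1), closes the continuity argument, and proves (a).

### A.4 The kernels

Let $w_i$ be the $i$-th row of $W^{(L-1)}/\sqrt n$. Then

$$\nabla z_{i\alpha}\cdot\nabla z_{j\beta}=\delta_{ij}\,\frac{h_\alpha\cdot h_\beta}{n}+w_i^\top\,\partial h_\alpha\,\partial h_\beta^\top\,w_j .$$

By (A.6), we may replace $w_j$ by $w$, and everything else by its cavity value, at a cost $O(n^{-1/3})$. Then (A.5) proves (c) for $D=0$, with

$$\widehat\Theta_{\alpha\beta}=\frac1n\big(h_\alpha\cdot h_\beta+\operatorname{tr}[\partial h_\alpha\partial h_\beta^\top]\big)=\Theta_{\alpha\beta}+o(1).$$

The vectors obtained by backpropagating the $j$-th coordinate vector lie within $O(n^{-1/3})$ of cavity vectors whose coordinates are $O(B/\sqrt n)$. So (3.2), with $\beta=CB/\sqrt n$, proves (c) for general $D$.

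For (d), fix any $\eta'\in(0,\eta]$. Neurons that start below $\eta'B$ stay below $2\eta'B$. The others form a polynomially small fraction, and they obey (A.1) and (3.3). Hence

$$\big\|(\nabla\phi_\alpha(X_i(\tau))-\nabla\phi_\alpha(X_i(0)))_i\big\|\le C\eta'B\,T\sqrt n+o(\sqrt n).$$

Apply (3.2) at $\theta(0)$, with $v=a(0)/\rho_\alpha(0)$ and $\beta=\eta'B$. The backpropagated coordinates are conditionally Gaussian with bounded variance, so the tail term is $o(\sqrt n)$. Since $\kappa=o(1)$ and $\eta'$ is arbitrary,

$$\|\nabla F_\alpha(\tau)-\nabla F_\alpha(0)\|=o(\sqrt n).$$

It remains to evaluate $\rho_\alpha\rho_\beta\widehat H_{\alpha\beta}$ at initialization. The weights contribute $\Theta_{\alpha\beta}+o(1)$, by (c) and by (A.5) applied to $a/\sqrt n$. The readout and the gains contribute

$$\frac1n\sum_i(1+a_i^2)\,z_{i\alpha}z_{i\beta}=2K_{\alpha\beta}+o(1).$$

This proves (d), and with it Proposition 3. ∎
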